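# LEARNING SINGLE-LAYER ReLU NETWORKS FROM ANY FRACTION OF CLEAN SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We observe points in $\mathbb R^d$. With probability $p$ a point is the output of a single-layer ReLU network with Gaussian input and non-negative bias, and otherwise it is an arbitrary outlier. Earlier guarantees for estimating the network need $p\ge1/2$. We treat every $p\in(0,1]$. For any fixed $\gamma>0$, a polynomial-time algorithm uses $\tilde O((p^{-2}+\epsilon^{-2})\log d)$ samples and returns at most $(1+\gamma)/p^2$ candidates. One of them has every row norm and every angle between rows correct up to a factor $e^{\epsilon}p^{-O(1)}$, with a corresponding accuracy for every bias. The list size is asymptotically optimal, including its leading constant. The exponent of $p$ in the error is optimal up to a constant factor, and against adaptive outliers the sample size is optimal up to logarithmic factors. One candidate suffices exactly when $p>2/3$, and we determine the order of its optimal error throughout that range.

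## 1 INTRODUCTION

A generative neural network (NN) produces samples by transforming Gaussian noise. In the simplest such model the transformation is one affine map followed by a rectified linear unit (ReLU). We ask how much of this network can be recovered from its outputs when an adversary supplies part of the data, possibly most of it.

We first recall what is known. For clean data, Wu et al. (2019) estimated the bias and the Gram matrix of the weights to relative error $\epsilon$ from $\tilde O(\epsilon^{-2}\log d)$ samples. They treated row norms and angles separately, as we do. Jalal et al. (2023) and Bhattacharyya et al. (2025) studied conditional and censored versions, also without outliers. The closest work is Bulusu et al. (2022), which introduced outliers into the problem. The main result of its manuscript version, Theorem 4.3, uses order $\epsilon^{-1}p^{-4}\log(d/\delta)$ samples and requires $p\ge1/2$. Its bound on the relative error of the Gram matrix is at least $3\pi$, even when $p=1$. The published version reports $\tilde O(p^{-2}+\epsilon^{-2}p^{-1})$ samples for $p>2/3$.

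When outliers are the majority, robust statistics asks for a short list that contains a good estimate (Balcan et al., 2008; Charikar et al., 2017). For Gaussian covariances, Ivkov & Kothari (2022) obtain multiplicative accuracy in every direction in time $d^{\mathrm{poly}(1/p)}$. Diakonikolas et al. (2023) obtain a relative Frobenius guarantee with $O(1/p)$ candidates. These results do not cover our model, in which the ReLU can erase half the entries of a sample. Hu & Reingold (2020) allow missing entries, but estimate a mean with few outliers.

Our contributions are as follows.

- *Parameter estimation (Sections 2 and 3):* We express biases, norms and angles as centres of logarithmic scores, each visible on about half of the clean samples or more. A random reweighting of the data locates all centres at once.
- *Theoretical guarantees (Section 4):* For every $p$, we obtain $(1+\gamma)/p^2$ candidates, one of which has entrywise logarithmic error $O(\gamma^{-1}\log(1/p))+\epsilon$. For $p>2/3$, a single candidate has error $O(\log\frac p{3p-2})+\epsilon$. No bound on the size, rank or conditioning of the weights is needed.
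- *Lower bounds (Section 5):* We prove matching bounds for the list size and the error, and a nearly matching bound for the sample size.

Together, these results describe the problem over the whole range of $p$.

## 2 LEARNING A NEURAL NETWORK MODEL WHEN MOST SAMPLES MAY BE CORRUPTED

For $W\in\mathbb R^{d\times k}$ and $b\in[0,\infty)^d$, let $\mathcal D(W,b)$ be the law of
$$x=\mathrm{ReLU}(y),\qquad y=Wz+b,\qquad z\sim\mathcal N(0,I_k).$$
Write $\sigma_i$ for the norm of row $i$ and $\theta_{ij}\in[0,\pi]$ for the angle between rows $i$ and $j$. The rows are assumed nonzero, so that the angles are defined.

**Definition 2.1** (Contamination). *Each of $n$ positions is clean independently with a known probability $p$. The clean positions receive independent draws from $\mathcal D(W,b)$, called inliers. An adversary sees them and fills the other positions.*

Huber's (1964) model, used by Bulusu et al., is the special case in which the outliers are independent draws from a fixed law.

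A *candidate* is a collection $(\hat b_i,\hat\sigma_i,\hat\theta_{ij})$. Its error is $\Delta=\max\{\Delta_b,\Delta_\sigma,\Delta_\theta\}$, where
$$\Delta_b=\max_i\log\Big(1+\frac{|\hat b_i-b_i|}{\sigma_i}\Big),\quad \Delta_\sigma=\max_i|\log\hat\sigma_i-\log\sigma_i|,\quad \Delta_\theta=\max_{i\ne j}|\log\hat\theta_{ij}-\log\theta_{ij}|.$$
Throughout, $\log0=-\infty$ is at distance zero from itself and at infinite distance from every real number.

This loss controls the one in earlier work. Put $\hat\Sigma_{ij}=\hat\sigma_i\hat\sigma_j\cos\hat\theta_{ij}$, with $\hat\theta_{ii}=0$. Since $|\hat\sigma_i\hat\sigma_j-\sigma_i\sigma_j|\le(e^{2\Delta}-1)\sigma_i\sigma_j$ and $|\hat\theta_{ij}-\theta_{ij}|\le\pi(e^\Delta-1)$,
$$\|\hat\Sigma-WW^{\mathsf T}\|_F\le3(e^{2\Delta}-1)\|W\|_F^2,\qquad\|\hat b-b\|_2\le(e^\Delta-1)\|W\|_F.\tag{1}$$
Unlike the Frobenius loss, $\Delta$ also requires relative accuracy for short rows and small angles.

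The letters $C,c$ denote positive absolute constants that may change between lines. We take $\delta\in(0,1/2]$. Running times count real arithmetic operations, elementary functions and biased coin flips.

## 3 ESTIMATION OF BIASES, ROW NORMS AND ANGLES

Replace any negative entry of the data by zero, and call the resulting multiset $\mathcal X$. The estimator has two steps: it constructs scores, and it locates their centres.

**Scores.** A score takes values in $[-\infty,\infty)$ on a subset of $\mathcal X$, where we call it *visible*. Our family $\mathcal F$ has two kinds of scores, both visible exactly when $x(i)>0$:
$$f_{ic}(x)=\tfrac18\log|x(i)-c|,\qquad f_{ij\ell}(x)=\tfrac18\log\min\Big\{1,\Big|\frac{x(j)}{\ell(x(i))}-1\Big|\Big\}.\tag{2}$$
Here $c$ is zero or the $i$-th entry of a data point. For each ordered pair $i\ne j$, the lines $\ell$ are obtained as follows. Take two data points whose coordinates $(i,j)$ are $(t_1,v_1)$ and $(t_2,v_2)$, with $0<t_1<t_2$ and $v_1>0$. Clip the slope $(v_2-v_1)/(t_2-t_1)$ to $[0,v_1/t_1]$, and let $\ell$ have that slope and pass through $(t_1,v_1)$. Every such line has non-negative slope and is positive on $(0,\infty)$.

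A vector $\hat s$ of estimated centres, indexed by $\mathcal F$, is decoded by
$$\hat b_i\in\arg\min_c\hat s_{ic},\quad\hat\sigma_i=\min_ce^{8\hat s_{ic}},\quad\hat t_{ij}=\min_\ell\frac{e^{8\hat s_{ij\ell}+8\hat s_{j0}}}{\hat\sigma_j},\quad\hat\theta_{ij}=\min\{\pi,\hat t_{ij},\hat t_{ji}\}.\tag{3}$$
An empty minimum is $\infty$. Vectors that give some $\hat\sigma_i=0$ are discarded.

**Locating the centres.** The inputs are a lower bound $m$ on the number of inliers and a small $\eta>0$. With absolute constants $K,C_1$ fixed in Appendix A.3, set
$$N=\frac nm,\quad\kappa=\frac{\eta^2}N,\quad\rho=1+\eta,\quad\beta=\frac\rho{1/2-2\eta},\quad M^*=(e^\eta N)^\beta,\quad\pi_0=\frac{1-C_1\eta}{M^*},$$
$$u=\tfrac14\log\frac{20}\kappa,\quad a=\Big(\frac\kappa{eN}\Big)^4,\quad R=3\log\frac1a+\frac{6(K+1)}\eta,\quad\mu=\frac{a^2}{4R^2},\quad T=\Big\lceil\frac{8R^2M^*}{\mu\kappa}\Big\rceil.$$

> **Algorithm 1: One pass**
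>
> Start with weights $w\equiv1$ on $\mathcal X$ and the set $A=\mathcal X$. For each $f\in\mathcal F$ in turn:
>
> 1. Let $v^-$ and $v^+$ be the $\lceil m/8\rceil$-th smallest and largest visible values of $f$ on $A$. Abort if there are too few values.
> 2. If $v^+\le v^-+2R+4u$, set $\hat s_f=v^-$.
> 3. Otherwise set $\hat s_f=\mathrm{Localize}(f)$, which also updates $w$. Delete from $A$ the visible points with $|f(x)-\hat s_f|>R+2u$.
>
> Output $\hat s$.

> **Algorithm 2: Localize$(f)$**
>
> Repeat at most $T$ times, and abort the pass if nothing is returned:
>
> 1. Let $\nu$ be the probability measure proportional to $w$ on all points of $\mathcal X$ where $f$ is visible. Put $q^-=\min\{v:\nu(f\le v)\ge a\}$ and $q^+=\max\{v:\nu(f\ge v)\ge a\}$.
> 2. If $q^+\le q^-+R$, return $q^+$.
> 3. Let $h$ be $f$ clipped to $[q^+-R,q^+]$, and let $Z(\lambda)=\mathbb E_\nu e^{\lambda h}$. Find $\lambda\in\{\pm\rho^{-j}:j=0,1,\dots\}$ with $|\lambda|\ge1/R$ and
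> $$Z(\lambda)\ge e^{(K+1)\lambda^2}Z(\lambda/\rho)^\rho.\tag{4}$$
> 4. Put $r_1=e^{\lambda h/\rho}/Z(\lambda/\rho)$ and $r_0=1+\mu(1-e^{\lambda h}/Z(\lambda))$. Choose $r=r_1$ or $r=r_0$ with odds $\rho\mu e^{-\lambda^2}:1$. Multiply the weight of each visible point $x$ by $r(x)$.

Run $P=\lceil2\log(1/\delta)/(\eta^2\pi_0)\rceil$ independent passes, and let $R'=2R+5u$. Call an output *popular* if at least $(1-\eta)\pi_0P$ outputs lie within $2R'$ of it in the sup distance. The final list is a maximal set of popular outputs with pairwise distances above $4R'$.

Branching on one-dimensional statistics and then clustering the outputs follows the multi-filter of Diakonikolas et al. (2018). The random exponential tilts are in the spirit of stochastic localization (Eldan, 2013). Our proof that (4) can be satisfied is a discrete form of Herbst's argument (Ledoux, 2001).

**Few outliers.** When $p$ is close to one, we use a direct estimator. Let $\hat b_i$ be the median of coordinate $i$, an option noted by Wu et al. (2019). Let $\hat b_i+\hat\sigma_i$ be its empirical $\Phi(1)$-quantile, where $\Phi$ is the standard normal distribution function. With $\hat Q$ the empirical measure, compute their angle estimate
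$$\tilde\theta_{ij}=\pi-2\pi\hat Q\big(x(i)>\hat b_i,\ x(j)>\hat b_j\big),\qquad i<j.$$
Keep it if $\tilde\theta_{ij}\ge0.1$. Otherwise let $\hat\omega$ be the least $t\ge0$ for which some affine function $\ell$ satisfies
$$\hat Q\big(x(i)\ge\hat b_i+\hat\sigma_i,\ x(j)>0,\ |x(j)-\ell(x(i))|\le t\big)\ge\Phi(-1)(2\Phi(1)-1),\tag{5}$$
and set $\hat\theta_{ij}=\arcsin\min\{1,\hat\omega/\hat\sigma_j\}$.

This is a variant of least median of squares regression (Rousseeuw, 1984). For a fixed subset of points, the vertical width of the narrowest enclosing strip is convex and piecewise linear in the slope. It therefore suffices to try slope zero and the slopes through two data points, which takes polynomial time.

## 4 THEORETICAL GUARANTEES FOR EVERY FRACTION OF CLEAN SAMPLES

We analyze each step and then combine the results. The proofs are in the appendix.

For $S\subseteq\mathcal X$ with $|S|=m$, call a family of scores *$(\eta,\kappa)$-regular on $S$ with centre $s$* if every score $f$ satisfies:

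- **(V)** $f$ is visible on at least $(1/2-\eta)m$ points of $S$.
- **(T)** For every $t\ge0$, at most $(20e^{-4t}+\kappa)m$ of these points have $|f(x)-s_f|>t$.

The first proposition reduces network estimation to finding this centre.

**Proposition 4.1.** *Let $\eta,\kappa\in(0,1/10]$, and let $S$ consist of $m\ge C(\eta^{-2}\log(d/\delta)+\kappa^{-1}\log(md/\delta))$ independent inliers. With probability at least $1-\delta$, the following holds for every $\mathcal X\supseteq S$. The family (2) is $(\eta,\kappa)$-regular on $S$ with some centre $s$, and (3) maps every $\hat s$ with $\|\hat s-s\|_\infty\le D$ to a candidate with $\Delta\le C(D+1)$.*

The second proposition finds the centre. It allows visibility to depend arbitrarily on the point and the score.

**Proposition 4.2.** *Let $\eta\le c/\log(eN)$. Suppose a finite family $\mathcal F$ is $(\eta,\eta^2/N)$-regular on some set of $m$ points with centre $s$. The list in Section 3 is computed in time polynomial in $n$, $|\mathcal F|$, $1/\eta$ and $\log(1/\delta)$, and has at most $N^2(eN)^{C\eta}$ members. With probability at least $1-\delta$, some member satisfies $\|\hat s-s\|_\infty\le C/\eta$.*

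To see where the square comes from, consider the geometric mean of the inlier weights. It cannot exceed about $N$. An update reaches at least about half of the inliers, and we show that the power $\beta\approx2$ of this geometric mean increases in expectation. A wrong answer makes it very small. A pass therefore succeeds with probability at least about $N^{-2}$.

The third proposition gives an error that vanishes as $p\to1$ and $n\to\infty$.

**Proposition 4.3.** *There is an absolute $c_0>0$ with the following property. If $\xi=1-p+\sqrt{\log(d/\delta)/n}\le c_0$, the estimator for few outliers has $\Delta\le C\xi$ with probability at least $1-\delta$.*

These propositions yield the main result.

**Theorem 4.4.** *Let $\epsilon,\gamma\in(0,1]$. Under Definition 2.1, each guarantee below is achieved with probability at least $1-\delta$, in time polynomial in $n$ and $d$.*

*(a) For every $p\in(0,1]$, if*
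$$n\ge C\Big(\frac1{\epsilon^2}+\frac{\log^2(e/p)}{\gamma^2p^2}\Big)\log\frac d{\gamma p\delta},$$
*we obtain at most $(1+\gamma)/p^2$ candidates, one of which has*
$$\Delta\le\frac C\gamma\log\frac1p+\epsilon.$$

*(b) If $p>2/3$ and $n\ge C(\epsilon^{-2}+(3p-2)^{-2})\log(d/\delta)$, we obtain one candidate with*
$$\Delta\le C\log\frac p{3p-2}+\epsilon.$$

*(c) If $p\ge3/5$ and $n\ge C\epsilon^{-2}\log(d/\delta)$, we obtain one pair $(\hat\Sigma,\hat b)$ with*
$$\|\hat\Sigma-WW^{\mathsf T}\|_F\le(C(1-p)+\epsilon)\|W\|_F^2,\qquad\|\hat b-b\|_2\le(C(1-p)+\epsilon)\|W\|_F.$$

Part (c) permits a direct comparison with Theorem 4.3 of Bulusu et al. Their coefficient of $\|W\|_F^2$ is at least $3\pi(2-p)$, whereas ours tends to zero with $1-p$ and $\epsilon$. Their factor $1/\epsilon$ in the sample size does not refer to a final error of $\epsilon$. Such an error needs $\Omega(\epsilon^{-2})$ samples even without outliers (Wu et al., 2019).

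Part (c) alone follows from classical quantile arguments, and the main advances are (a) and (b). Part (a) removes the restriction on $p$ and replaces $p^{-4}$ by $\tilde O(p^{-2})$. Both parts give relative accuracy for arbitrarily small angles. We know of no earlier guarantee for this model when $p<1/2$.

## 5 LOWER BOUNDS

We assess these guarantees through lower bounds and report no simulations. The first three bounds hold in Huber's model, whatever the number of samples.

**Theorem 5.1.** *Let $p<1$, and consider any randomized estimator that returns at most $L$ candidates.*

*(a) List size. Put $J=\lfloor\lfloor2/p\rfloor^2/4\rfloor$. For every finite $D$, there is an instance with $d=2$ on which some candidate has $\Delta\le D$ with probability at most $L/J$.*

*(b) Error of a list. Let $d=2^{L+2}$. For each of $\Delta_\sigma$ and $\Delta_\theta$, there is an instance on which, with probability at least $1/2$, every candidate has error at least $\frac14\log(1/p)$. The same holds for $\Delta_b$ with probability at least $2^{-L-1}$.*

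*(c) Error of one estimate. Let $L=1$ and $p>2/3$. On some instance with $d=1$, we have $\Delta\ge\frac12\log\frac p{3p-2}$ with probability at least $1/2$. Likewise, each relative error in Theorem 4.4(c) is at least $(1-p)/4$ with probability at least $1/2$ on some instance.*

*(d) Sample size. Let $D\ge1$, and let $d$ be sufficiently large in terms of $L$ and $D$. If some candidate has $\Delta\le D$ with probability at least $1/2$ on every instance of Definition 2.1, then $n\ge\log d/(12p^2D)$.*

Since $J\ge\lfloor1/p\rfloor^2$, the leading constant in Theorem 4.4(a) is optimal as $p,\delta\to0$. More can be said when $2/p$ is an integer. Taking $\gamma=p^2/2$ then gives at most $J$ candidates, so for $\delta<1/J$ the shortest list with bounded error has **exactly $\lfloor p^{-2}\rfloor$ members**. Also, $J\ge2$ for $p\le2/3$, so the threshold in Theorem 4.4(b) is sharp.

For Gaussian means, longer lists can give arbitrarily high accuracy (Chen et al., 2025). Part (b) shows that here no list size independent of $d$ improves the order of the error.

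## 6 CONCLUSION

The biases, row norms and angles of a single-layer ReLU network can be estimated in polynomial time from any fraction $p$ of clean samples. About $p^{-2}$ candidates are necessary and sufficient, and the optimal logarithmic error has order $\log(1/p)$. The lower bound on list size concerns the entrywise loss, and the lower bound on sample size uses adaptive outliers. Whether fewer samples suffice in Huber's model remains open. The running time has a large degree in $1/p$, which we have not tried to reduce.

## A APPENDIX

### A.1 Preliminaries

Let $\mathcal A$ be the class of Boolean combinations of at most four half-spaces, all depending on the same pair of coordinates. It is a union of at most $d^2$ classes of bounded VC dimension. We use the additive and relative VC inequalities (Boucheron et al., 2005, Sections 3 and 5.1) with a union bound. If $\hat P$ is the empirical measure of $m$ independent draws from a law $P$, then with probability at least $1-\delta$, for all $A\in\mathcal A$,
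$$|\hat P(A)-P(A)|\le C\sqrt{\frac{\log(d/\delta)}m},\qquad\hat P(A)\le2P(A)+\frac{C\log(md/\delta)}m.\tag{6}$$

Write $\|Y\|=(\mathbb EY^2)^{1/2}$. Every real Gaussian variable $Y$, possibly constant, satisfies
$$\Pr\big(\big|\log|Y|-\log\|Y\|\big|>t\big)\le5e^{-t}.\tag{7}$$
This is trivial for constants. Otherwise normalize $\|Y\|=1$. The upper tail is at most $e^{-2t}$ by Markov's inequality. For the lower tail, either the variance is at least $1/2$ or the mean exceeds $0.7$ in absolute value. In both cases the density on $[-1/2,1/2]$ is at most $2$, using $\sup_\sigma(\sigma\sqrt{2\pi})^{-1}e^{-0.02/\sigma^2}<2$ in the second. Hence $\Pr(|Y|<e^{-t})\le4e^{-t}$.

### A.2 Proof of Proposition 4.1

Apply (6) to the pre-activations $y$ of the points of $S$. Put $g_i=(y_i-b_i)/\sigma_i$. Treating $c$ and $\ell$ as fixed inside the norms, define
$$s_{ic}=\tfrac18\log\|y_i-c\|,\qquad s_{ij\ell}=\tfrac18\log\min\Big\{1,\frac{\|y_j-\ell(y_i)\|}{\|\ell(y_i)\|}\Big\}.$$

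*Regularity.* Condition (V) follows from $\Pr(y_i>0)\ge1/2$. By (6) and (7), for every affine function $Y$ of two coordinates and every $t\ge0$, at most a fraction $10e^{-t}+\kappa/2$ of $S$ has $|\log|Y|-\log\|Y\||>t$. This bound is uniform, so it covers choices of $c$ and $\ell$ that depend on the data. It gives (T) for $f_{ic}$.

On a visible inlier, $f_{ij\ell}$ is unchanged if $x$ is replaced by $y$. Indeed $x(i)=y_i$, and if $y_j\le0$ then both minima in (2) equal one. So $|f_{ij\ell}-s_{ij\ell}|>t$ forces a logarithmic deviation above $4t$ for $y_j-\ell(y_i)$ or for $\ell(y_i)$. This gives (T). If $\|y_j-\ell(y_i)\|=0$, the score and its centre both equal $-\infty$.

*Norms and biases.* We have $e^{16s_{ic}}=\sigma_i^2+(b_i-c)^2$. By (6), some inlier has $g_i\in[1,2]$, so $\sigma_i\le\min_ce^{8s_{ic}}\le\sqrt5\,\sigma_i$. Consequently
$$|\log\hat\sigma_i-\log\sigma_i|\le8D+1,\qquad|\hat b_i-b_i|\le e^{16D+1}\sigma_i.$$

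*Angles.* Fix $i\ne j$ and write $\theta=\theta_{ij}$, $V=\|y_j\|=e^{8s_{j0}}$ and $E_\ell=\|y_j-\ell(y_i)\|$. The estimate $\hat t_{ij}$ is within a factor $e^{24D+1}$ of
$$t_{ij}=\frac V{\sigma_j}\min_\ell e^{8s_{ij\ell}}.$$
Since $V-E_\ell\le\|\ell(y_i)\|\le V+E_\ell$,
$$\frac{E_\ell}{V+E_\ell}\le e^{8s_{ij\ell}}\le\frac{2E_\ell}V.\tag{8}$$
The slope of $\ell$ is non-negative. Thus $E_\ell$ is at least the distance from row $j$ to the ray through row $i$, which is $\sigma_j\sin\min\{\theta,\pi/2\}\ge\sigma_j\theta/\pi$. As $\sigma_j\theta/\pi\le V$, (8) gives $t_{ij}\ge\theta/(2\pi)$. The same bound holds for $t_{ji}$.

It remains to show that $\min\{\pi,t_{ij},t_{ji}\}\le36\theta$, and we may assume $\theta<\pi/4$. The construction commutes with rescaling coordinates, so take $\sigma_i=\sigma_j=1$. Order the pair so that $b_j\ge b_i$.

By (6), there are two inliers satisfying $0\le g_j-g_i\cos\theta\le\sin\theta$, one with $g_i\in[1,2]$ and one with $g_i\in[3,4]$. Their coordinates $(t_1,v_1)$ and $(t_2,v_2)$ are positive, with $t_1\ge1$ and $t_2-t_1\ge1$. Both have $|g_j-g_i|\le2\theta^2+\theta\le3\theta$. They therefore lie within vertical distance $3\theta$ of the line $\ell^*(t)=t+b_j-b_i$.

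The slope through them is within $6\theta$ of one, and $v_1/t_1\ge1-3\theta$. So the clipped slope $\alpha$ also satisfies $|\alpha-1|\le6\theta$. For the resulting line,
$$y_j-\ell(y_i)=(g_j-g_i)+(\ell^*(t_1)-v_1)+(1-\alpha)(y_i-t_1).$$
Hence $E_\ell\le\theta+3\theta+6\sqrt5\,\theta\le18\theta$, and (8) gives $t_{ij}\le36\theta$. This includes $\theta=0$, where $\hat\theta_{ij}=0$. ∎

### A.3 Proof of Proposition 4.2

We may assume $\eta\le1/100$, so $1\le\beta\le3$. The bound on $\eta$ also gives $u,R\le C/\eta$.

**Step 1: Algorithm 2 is well defined.** When line 3 is reached, $q^+$ is finite and $h$ equals each endpoint of its range with $\nu$-probability at least $a$. Put $\psi(\lambda)=\lambda^{-1}\log Z(\lambda)$. The endpoint masses give
$$\psi(1)-\psi(-1)\ge R-2\log(1/a).$$
Suppose (4) fails for every permitted $\lambda$. Then $\lambda(\psi(\lambda)-\psi(\lambda/\rho))<(K+1)\lambda^2$ for each of them. Let $\lambda_*$ be the first power $\rho^{-j}$ below $1/R$. Telescoping over the positive and negative values, and using $\sum_j\rho^{-j}\le2/\eta$, gives
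$$\psi(1)-\psi(-1)\le\frac{4(K+1)}\eta+\psi(\lambda_*)-\psi(-\lambda_*)\le\frac{4(K+1)}\eta+\frac R4.$$
The last step is Hoeffding's lemma, $\log Z(\lambda)\le\lambda\mathbb E_\nu h+\lambda^2R^2/8$. The two bounds contradict the definition of $R$, so a suitable $\lambda$ exists.

The endpoint masses also show that $U=e^{\lambda h}/Z(\lambda)$ lies in $[0,1/a]$. Thus $r_0$ and $r_1$ are positive. Both have $\nu$-mean one, so the total weight is always $n$.

**Step 2: The potential.** Let $B_f$ be the set of visible points of $S$ with $|f(x)-s_f|>u$. By (T), $|B_f|\le2\kappa m$. For $G\subseteq S$, define
$$M_G=\exp\Big(\frac\beta m\sum_{x\in G}\log w(x)\Big).$$
For any set $H$ of size $\vartheta m$, Jensen's inequality gives
$$\frac1m\sum_{x\in H}\log w(x)\le\vartheta\log\frac{w(H)}{\vartheta m}\le\vartheta\log\frac N\vartheta.\tag{9}$$
Since $\vartheta\log(1/\vartheta)\le1-\vartheta$, we have $M_G\le M^*$ whenever $|G|\ge(1-\eta)m$.

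In Steps 3 and 4, fix $f$ and a set $G\subseteq S\setminus B_f$ with $|G|\ge(1-\eta)m$. Let $H$ be the part of $G$ on which $f$ is visible. Then $|H|\ge(1/2-2\eta)m\ge m/4$.

**Step 3: Each update increases the expected potential.** By (T) and the choice of $u$, at most a fraction $160e^{-4t}$ of $H$ has $|f-s_f|>t$, for every $t\ge0$. Clipping is 1-Lipschitz, so $h$ has the same tail bound around the clipped value of $s_f$. Writing a bar for the uniform average over $H$, we obtain $\overline{e^{2|h-\bar h|}}\le C$. The inequality $e^v\le1+v+v^2e^{|v|}/2$ now gives an absolute constant $K$ such that
$$\overline{e^{\lambda h}}\le e^{\lambda\bar h+K\lambda^2}\qquad(|\lambda|\le1).\tag{10}$$
This constant does not depend on the clipping interval, and it is the $K$ used in the algorithm.

Let $X_i=\exp(\rho\,\overline{\log r_i})$ for $i=0,1$. By (4) and (10),
$$X_1=\frac{e^{\lambda\bar h}}{Z(\lambda/\rho)^\rho}\ge e^{\lambda^2}\bar U.$$
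We have $|\mu(1-U)|\le\mu/a\le1/2$, and $\log(1+v)\ge v-v^2$ for $|v|\le1/2$. Together with $e^v\ge1+v$ and $\mu/a^2=1/(4R^2)$, this gives
$$X_0\ge1+\rho\mu\Big(1-\bar U-\frac1{4R^2}\Big).$$
Let $X$ be the one of $X_0,X_1$ that the algorithm selects. The odds make the terms in $\bar U$ cancel:
$$\mathbb EX\ge\frac{1+\rho\mu(1-1/(4R^2))}{1+\rho\mu e^{-\lambda^2}}\ge1+\zeta,\qquad\zeta=\frac\mu{8R^2}.$$
Here we used $1-e^{-\lambda^2}\ge\lambda^2/2\ge1/(2R^2)$.

The update multiplies $M_G$ by $X^{\beta|H|/(\rho m)}$, and the exponent is at least one. By Jensen's inequality, the conditional expectation of this factor is at least $1+\zeta$.

**Step 4: One call.** Say that a call to Localize is *correct* if it returns a value within $R+u$ of $s_f$. Conditionally on the state before the call, we claim
$$\mathbb E\big[M_G^{\rm after}\mathbf 1_{\rm correct}\big]\ge M_G^{\rm before}-2\kappa.\tag{11}$$
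Let $\tau$ be the number of updates before the call returns, with $\tau=\infty$ if it aborts. Let $M_j$ be the potential after $\min\{j,\tau\}$ updates. For $j<T$, Step 3 gives
$$\mathbb EM_{j+1}\ge\mathbb EM_j+\zeta\,\mathbb E[M_j\mathbf 1_{\tau>j}].$$
Since $M_T\le M^*$ and $T\ge M^*/(\zeta\kappa)$, some $j<T$ has $\mathbb E[M_j\mathbf 1_{\tau>j}]\le\kappa$. Therefore
$$\mathbb E[M_\tau\mathbf 1_{\tau<\infty}]\ge\mathbb E[M_j\mathbf 1_{\tau\le j}]\ge M_0-\kappa.$$

Suppose the returned value is incorrect. Then the values of $f$ on $H$ all exceed $q^+$, or all lie below $q^+-R\le q^-$. This remains true if $s_f$ or $q^+$ is $-\infty$. In either case $w(H)\le an$. Applying (9) to $H$ and to $G\setminus H$ yields
$$\frac1m\sum_{x\in G}\log w(x)\le\tfrac14\log a+\log N+\frac2e\le\log\kappa.$$
So incorrect returns contribute at most $\kappa$ to the expectation, which proves (11).

**Step 5: One pass.** A call begins only when $A$ contains at least $m/8$ points. A call that returns deletes at least $m/8$ points, because values at most $v^-$ and values at least $v^+$ cannot both survive. A pass thus makes at most $8N$ calls.

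For the analysis, start with $G=S$ and remove $B_f$ from $G$ just before each call for $f$. At most $16N\kappa m\le\eta m$ points are ever removed, so Step 4 applies to every call. By (9), one removal multiplies $M_G$ by at least
$$\exp(-6\kappa\log(N/\kappa))\ge e^{-C\eta/N}.$$

Let $Y_j$ be the potential after the first $j$ calls if they were all correct, and zero otherwise. Keep this sequence constant once the pass has ended. Then $Y_0=1$, and (11) gives $\mathbb EY_{j+1}\ge e^{-C\eta/N}\mathbb EY_j-2\kappa$. Hence $\mathbb EY_{\lfloor8N\rfloor}\ge1-C_1\eta$ for an absolute constant $C_1$. Since $Y_j\le M^*$, all calls are correct with probability at least $\pi_0$.

On that event, a point of $S$ deleted from $A$ after a call for $f$ belongs to $B_f$. So $G\subseteq A$ throughout. For every score $f$, the set $A$ then contains at least $(1/2-3\eta)m\ge m/8$ visible points within $u$ of $s_f$. The pass does not abort, and $v^-\le s_f+u$ and $v^+\ge s_f-u$. The value assigned in line 2 of Algorithm 1 is therefore within $2R+5u$ of $s_f$. It follows that $\|\hat s-s\|_\infty\le R'$.

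**Step 6: The list.** By the Chernoff bound, with probability at least $1-\delta$, at least $(1-\eta)\pi_0P$ outputs lie within $R'$ of $s$. These outputs are popular. By maximality, some list member lies within $5R'\le C/\eta$ of $s$.

The balls of radius $2R'$ around list members are disjoint. The list therefore has at most $1/((1-\eta)\pi_0)\le N^2(eN)^{C\eta}$ members. Finally, $T$, $P$ and the number of permitted $\lambda$ are polynomial in the stated parameters. ∎

### A.4 Proof of Proposition 4.3

Couple the data with $n$ independent clean samples that agree with them at the clean positions. By Hoeffding's inequality and (6), with probability at least $1-\delta$,
$$|\hat Q(A)-\mathcal D(W,b)(A)|\le C\xi\qquad(A\in\mathcal A).\tag{12}$$
The distribution function of $x(i)$ equals $\Phi((v-b_i)/\sigma_i)$ for $v\ge0$ and is zero for $v<0$. Evaluate (12) at $b_i\pm C'\xi\sigma_i$ and at $b_i+\sigma_i\pm C'\xi\sigma_i$, for a large constant $C'$. If $c_0$ is small, this gives
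$$|\hat b_i-b_i|+|\hat\sigma_i-\sigma_i|\le C\xi\sigma_i.$$
Rotational invariance gives $\Pr(y_i>b_i,\ y_j>b_j)=(\pi-\theta_{ij})/(2\pi)$. Since $\hat b\ge0$, exceeding $\hat b_i$ is the same event for $x(i)$ and $y_i$. Hence $|\tilde\theta_{ij}-\theta_{ij}|\le C\xi\le0.05$. If $\tilde\theta_{ij}\ge0.1$, this is a relative error of $O(\xi)$.

Otherwise $\theta=\theta_{ij}\le0.15$. Given $y_i$, the variable $y_j$ is Gaussian with mean $\ell^*(y_i)=b_j+\sigma_jg_i\cos\theta$ and standard deviation $\omega=\sigma_j\sin\theta$. Both coordinates are positive on the event in (5). If $\omega>0$, its probability is therefore at most
$$\Pr(y_i\ge\hat b_i+\hat\sigma_i)\,\big(2\Phi(t/\omega)-1\big),$$
and the first factor is $\Phi(-1)+O(\xi)$.

Equality holds for $\ell=\ell^*$ and $t\le2\omega$. Indeed, $y_i\ge\hat b_i+\hat\sigma_i$ implies $g_i\ge1/2$. Then $\ell^*(y_i)\ge\frac12\sigma_j\cos\theta>2\omega$, so the whole strip lies above zero. With (12), this shows that $\hat\omega=(1+O(\xi))\omega$. If $\omega=0$, then $\ell^*$ and $t=0$ satisfy (5), so $\hat\omega=0$. In both cases $\hat\theta_{ij}=(1+O(\xi))\theta$. ∎

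### A.5 Proof of Theorem 4.4

We apply the propositions with $\delta/3$ in place of $\delta$.

First suppose $1-p\le c_0/2$. Proposition 4.3 gives one candidate with $\Delta\le C\xi$. Parts (a) and (b) follow from $1-p\le\log(1/p)\le\log\frac p{3p-2}$, and part (c) follows from (1).

Now suppose $1-p>c_0/2$. In (a) and (b), take $m=\lceil(1-\eta)pn\rceil$ with $\eta$ as specified below. By the Chernoff bound, there are at least $m$ inliers with probability at least $1-\delta/3$. Let $S$ be the first $m$.

(a) Take $\eta=c\gamma/\log(e/p)$ and $\kappa=\eta^2/N$. Then $\kappa m\ge\eta^2p^2n/2$. Under the assumed sample size, this exceeds any required constant multiple of $\log(nd/\delta)$. So Propositions 4.1 and 4.2 apply. Since $N\le1/((1-\eta)p)$, a small enough $c$ gives
$$N^2(eN)^{C\eta}\le\frac{1+\gamma}{p^2}.$$
One candidate has $\Delta\le C/\eta$. This is $O(\gamma^{-1}\log(1/p))$, because $p$ is bounded away from one. The time is polynomial because $|\mathcal F|\le d(n+1)+d^2n^2$.

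(b) Take $\eta=\kappa=(3p-2)/20$, so that Proposition 4.1 applies. Let $t=\frac14\log(20/\eta)$. For each score, at least $(1/2-3\eta)m$ visible values lie within $t$ of $s_f$, and at most $2\eta m+n-m$ do not. The former are a majority, since
$$(\tfrac32-5\eta)m\ge(\tfrac32p-\tfrac{13}2\eta)n>n.$$
Let $\hat s_f$ be the median of the visible values, and decode by (3). Then $\Delta\le C(t+1)=O(\log\frac p{3p-2})$.

(c) In this case the claimed relative error is at least a large constant. Return $\hat\Sigma=0$ and the coordinate medians. Each position is a clean sample with $|x(i)-b_i|\le2\sigma_i$ with probability at least $0.57$. By Hoeffding's inequality and a union bound, every median is within $2\sigma_i$ of $b_i$. Both relative errors are thus at most $2\le C(1-p)$. ∎

### A.6 Proof of Theorem 5.1

Suppose a probability measure $Q$ satisfies $Q\ge p\,\mathcal D(W,b)$ for every network in a family of size $F$. Independent samples from $Q$ are then valid Huber samples for each member. If no candidate is accurate for two members, some member has success probability at most $L/F$.

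We also use $\mathcal N(0,1)\ge\tau\mathcal N(0,\tau^2)$ for $0<\tau\le1$, an obstruction noted by Ivkov & Kothari (2022). Such inequalities are preserved by the ReLU.

(a) Take $b=0$ and $W=(\sigma,-\sigma')^{\mathsf T}$. The output law is $\frac12(H_\sigma+H'_{\sigma'})$, where $H_\sigma$ and $H'_{\sigma'}$ are half-normal laws on the two coordinate axes. Split $j=\lfloor2/p\rfloor$ as $j_1+j_2$ with $|j_1-j_2|\le1$. Choose $j_1$ values of $\sigma$ and $j_2$ values of $\sigma'$, each set spaced by factors greater than $e^{2D}$. Let $Q$ be the uniform mixture of these $j$ half-normal laws. It dominates $2/j\ge p$ times each of the $j_1j_2=J$ network laws. No candidate has $\Delta\le D$ for two of them.

(b) Take $Q=\mathcal D(I_d,\mathbf 1)$.

*Norms.* Change one row norm to $p$. This gives $d$ networks, and no candidate has $\Delta_\sigma<\frac14\log(1/p)$ for two of them. Also $L/d\le1/2$.

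*Angles.* Divide the coordinates into $d/2$ pairs. Give one pair the covariance with eigenvalues $1$ and $p^2$ along $(1,1)$ and $(1,-1)$. Its density ratio to the standard Gaussian is at most $1/p$. Its angle is $2\arctan p\le\frac\pi2\sqrt p$, because $\arctan(p)/\sqrt p$ increases on $(0,1]$. No candidate has $\Delta_\theta<\frac14\log(1/p)$ for two of these networks, and $2L/d\le1/2$.

*Biases.* Let $\tau=p^{1/4}$ and $v=1-\tau^2$. For an ordered pair $i\ne j$, set $\sigma_i=\sigma_j=\tau$, $b_i=1+v$ and $b_j=1-v$. In each changed coordinate the density ratio is at most
$$\tau^{-1}\exp\Big(\frac{v^2}{2(1-\tau^2)}\Big)=\tau^{-1}e^{(1-\tau^2)/2}\le\tau^{-2}.\tag{13}$$
So $Q$ dominates $p$ times this network's law. A candidate with $\Delta_b<\log(1/\tau)$ must have $\hat b_i>1>\hat b_j$.

A list assigns each coordinate one of at most $2^L$ patterns, recording which candidates place its bias above one. A uniformly random ordered pair has equal patterns with probability at least $(d2^{-L}-1)/(d-1)\ge2^{-L-1}$. Every candidate fails on such a pair. Averaging gives a fixed pair with at least this failure probability.

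(c) Put $\tau=(3p-2)/p$, and let $\delta_0$ be the point mass at zero. The measure
$$Q=\tfrac p2\big(\delta_0+H_1+(1-\tau)H_\tau\big)$$
has mass one. Since $H_1\ge\tau H_\tau$, it dominates both $p\mathcal D(1,0)$ and $p\mathcal D(\tau,0)$. The logarithms of their norms differ by $\log\frac p{3p-2}$, and their variances differ by at least $2(1-p)$. For the bias, (13) gives two indistinguishable one-neuron networks whose biases differ by $1-\sqrt p\ge(1-p)/2$. All these networks have $\|W\|_F\le1$, so the claims follow.

(d) Suppose $n<\log d/(12p^2D)$, and put $\tau=e^{-3D}$. Network $i$ has $b=0$ and diagonal weights, with $\sigma_i=\tau$ and all other norms equal to one. No candidate has $\Delta\le D$ for two such networks.

Define a reference experiment as follows. Take $F=8L$ disjoint blocks of $d'=\lfloor d/F\rfloor$ coordinates. Independently for each block $j$, choose a uniform coordinate $i_j$ in it, and a set $S_j\subseteq[n]$ that contains each position independently with probability $p$. Form an $n\times d$ matrix with independent entries, distributed as $\mathcal N(0,\tau^2)$ on each $S_j\times\{i_j\}$ and as $\mathcal N(0,1)$ elsewhere. Give its ReLU, $X$, to the estimator. The list is accurate for at most $L$ of the networks $i_1,\dots,i_F$. So for some block, say the first, it is accurate for $i_1$ with probability at most $1/8$.

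In the real experiment, draw $i_1$ and $S_1$ in the same way and fill the positions in $S_1$ with clean samples from network $i_1$. The adversary draws the other rows from their reference conditional law given $(i_1,S_1,X_{S_1})$. The total variation distance between the experiments is at most that between their laws of $(i_1,S_1,X_{S_1})$.

To bound this distance, condition on $i_1$ and all the sets $S_j$, and work before the ReLU. The blocks are independent, and only those with $j\ne1$ differ between the experiments. For such a block, let $k_j=|S_1\cap S_j|$. Its likelihood ratio is an average of $d'$ independent variables of mean one, each at most $\tau^{-k_j}$. Its total variation distance is therefore at most $(\tau^{-k_j}/d')^{1/2}$.

Let $k_*=\log d/(6D)$, so that $\tau^{-k_*}=\sqrt d$. Since $\mathbb Ek_j=p^2n<k_*/2$, the Chernoff bound gives $\Pr(k_j>k_*)\le e^{-k_*/6}$. The distance between the experiments is thus at most
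$$F\Big(e^{-k_*/6}+(\sqrt d/d')^{1/2}\Big),$$
which is below $1/4$ for large $d$. The real success probability, averaged over $i_1$, is then below $3/8$. This is a contradiction. ∎
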